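\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\solve}{\mathbf{solve}}
\newcommand{\group}{\mathbf{group}}
\newcommand{\join}{\mathbf{join}}
\newcommand{\lcp}{\mathrm{lcp}}

\title{Aggregating over Dominated Points\\ of Low Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\begin{abstract}
Sroka and Tyszkiewicz expressed aggregation over dominated points in $\RR^m$ by $O(1)$ sorts, scans, zips and flat maps on lists of length $O(n\log^{m-1}n)$. Each further coordinate costs a logarithm, even if it is a function of the others. We ask whether this is necessary.

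We show that it is not. For constant $m$ and $\varepsilon>0$ we give one program of $O(1)$ such operations, correct for all inputs and all commutative monoids. Its lists have length $O(n\log^{k-1+\varepsilon}n)$ whenever $k\geq1$ and no projection of the data to $k+1$ coordinates meets all cells of any axis-parallel grid of a fixed size. The queries are arbitrary, and the program is not told $k$.

The condition holds for data on any fixed $k$-dimensional semialgebraic set. With $k=m-1$ it holds for data avoiding any one fixed order pattern.

In the semigroup model, a lower bound of Chazelle shows that the exponent is optimal up to $\varepsilon$ when $k\leq m/2$. For box queries we obtain a full classification in that model: on every subset-closed class of point sets whose least admissible $k$ is positive, the off-line problem takes $n\log^{k-1+o(1)}n$ additions.
\end{abstract}
\end{titlepage}

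\section{Introduction}

This paper relates the cost of aggregation over dominated points to the number of degrees of freedom in the data. We begin with the problem, and then explain how we count degrees of freedom.

The input consists of data points $D$ and queries $Q$ in $\RR^m$, where $m$ is constant, and we put $n=|D|+|Q|$. Each data point $d$ has a weight $w(d)$ in a commutative monoid $(A,\oplus,e)$. We write $d<q$ if $d_i<q_i$ for all $i$. The task is to compute $\bigoplus_{d<q}w(d)$ for every $q\in Q$. Logarithms are binary unless a base is shown.

\subsection{One logarithm per coordinate}

Sroka and Tyszkiewicz~\cite{ST} solve this problem by a constant number of sorts, scans, zips and flat maps. Their flat map writes out a range tree~\cite{bentley}, which expands the input to $O(n\log^{m-1}n)$ tuples.

Coordinates, however, are often dependent. Consider a table with attributes $x$ and $y$, and queries which bound $x$, $y$, $xy$, $x/y$ and $x^2+y^2$. The data lie on a surface in $\RR^5$, and the expansion is $\log^4n$. Could it be close to $\log n$, as it is in the plane?

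The dependent coordinates cannot be dropped, since a query bounds each of them separately. Already on the plane $x+y+z=0$ the queries cut out triangles rather than quadrants. For flat surfaces and weights in a group, one can use signed decompositions of polytopes into cones~\cite{lawrence}. We want a method which needs no subtraction, allows curved surfaces, and does not have to know the surface.

\subsection{Thin sets}

Dominance depends only on the order of values on each axis, and so does our notion of dimension.

\begin{definition}[Thin set]
Let $t\geq2$. A set $X$ of $m$-tuples \emph{$t$-fills} a set $I$ of coordinates if each axis $i\in I$ can be partitioned into $t$ intervals so that the projection of $X$ to $I$ meets all $t^{|I|}$ cells of the resulting grid. The set $X$ is \emph{$(k,t)$-thin} if it $t$-fills no set of $k+1$ coordinates.
\end{definition}

Thinness is preserved by taking subsets, by strictly increasing maps of the axes, and by increasing $t$. A $(0,t)$-thin set has fewer than $t$ values on each axis, and hence fewer than $t^m$ points.

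The \emph{dimension} of a class of finite subsets of $\RR^m$ is the least $k$ for which there is a $t$ such that all members are $(k,t)$-thin. It is always at most $m$.

\subsection{Our contribution}

Our main result is the following.

\begin{theorem}\label{main}
For every $m\geq2$ and $0<\varepsilon\leq1$ there are $\delta>0$ and a program of $O(1)$ sorts, scans, zips and flat maps which computes aggregation over dominated points in $\RR^m$, for all inputs and all commutative monoids. Its lists always have length $O(n\log^{m-1}n)$.

If $D$ or $Q$ is $(k,t)$-thin for some $1\leq k<m$ and $t\leq\log^\delta n$, then its lists have length $O(n\log^{k-1+\varepsilon}n)$. The implied constants depend only on $m$ and $\varepsilon$.
\end{theorem}

A \emph{pattern} is a finite subset of $\RR^m$ with distinct values on every axis. A set \emph{avoids} the pattern if none of its subsets is ordered in the same way on all axes. For instance, a skyline avoids the pattern of two points $d<d'$.

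\begin{corollary}\label{cor}
For arbitrary queries, the lists in Theorem~\ref{main} have length
\begin{enumerate}
\item[(a)] $O(n\log^{k-1+\varepsilon}n)$, if $D$ lies on a fixed semialgebraic set of dimension at most $k$, where $k\geq1$;
\item[(b)] $O(n\log^{m-2+\varepsilon}n)$, if $D$ avoids a fixed pattern.
\end{enumerate}
Here the constants also depend on the set or the pattern.
\end{corollary}

In the example above the expansion is thus $O(\log^{1+\varepsilon}n)$, and remains so for any fixed number of semialgebraic functions of $x$ and $y$.

Theorem~\ref{main} extends to queries which are axis-parallel boxes. There it meets a lower bound of Chazelle~\cite{chazelle}, and determines the exponent for every subset-closed class of positive dimension. The \emph{semigroup model} counts the additions in a straight-line program which computes all answers from the weights. This program may depend on the points and the queries, and must be correct for all weights in $(\mathbb N,+)$.

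\begin{theorem}\label{tight}
Let $\mathcal C$ be a class of finite subsets of $\RR^m$, closed under subsets, of dimension $k\geq1$. In the semigroup model, the worst-case cost of $n$ box queries on a member of $\mathcal C$ with at most $n$ points is
\[
\Omega\bigl(n(\log n/\log\log n)^{k-1}\bigr)\quad\text{and}\quad O(n\log^{k-1+\varepsilon}n)\ \text{ for every }\varepsilon>0.
\]
If $2k\leq m$, the lower bound also holds for dominance queries on the class of $(k,2)$-thin sets.
\end{theorem}

Sequentially, for a $(k,t)$-thin input with $t$ fixed, our algorithm takes time $O(n\log n+n\log^{k-1+\varepsilon}n)$ on the word RAM. Multidimensional divide and conquer~\cite{bentley} takes $O(n\log^{m-1}n)$, and the algorithm of Chan and P\u{a}tra\c{s}cu~\cite{CP}, which is for counting, takes $O(n\log^{m-2+1/m}n)$. For $m\geq3$, one avoided pattern suffices to improve on both.

In the plane, pattern avoidance is well known to make problems easier. See the decomposition of Guillemot and Marx~\cite{GM}, its applications by Berendsohn, Kozma and Opler~\cite{BKO}, and the range counting structure of Kozma and Opler~\cite{KO}. These results concern $k=1$. We know of no earlier counterpart for $2\leq k<m$, where the data may still contain an arbitrary $k$-dimensional instance.

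Several ingredients of our proof are borrowed. Locating a dominating pair by its common prefixes is the method of~\cite{ST}. Range trees of large degree go back to Bentley and Maurer~\cite{BM}, and recursion with renewed rank reduction is used by Alstrup, Brodal and Rauhe~\cite{ABR}. Lemma~\ref{recode} uses the alphabetic code of Gilbert and Moore~\cite{code}. The pigeonhole step in Lemma~\ref{few} is that of Marcus and Tardos~\cite{MT}, as extended to higher dimensions by Klazar and Marcus~\cite{KM}.

The new step is a division of the nodes of a range tree of height $h$ into three kinds. A point belongs to $h^m$ nodes. Some of them lie in a small subproblem described by only $k$ coordinates, and $O(h^{k-1})$ such subproblems per point suffice. Some are thinner than the input by one dimension. The remaining nodes are so rare that they can be evaluated by brute force.

\section{Primitives}

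\subsection{Data model}

We work with the primitives of~\cite{ST}. \emph{Sort} orders a list. \emph{Flat map} replaces each tuple by a possibly empty list computed from that tuple. \emph{Zip} pairs up two lists of equal length. \emph{Scan} computes the aggregates of all prefixes. A \emph{segmented scan} does so within each run of equal keys, and is expressible by a scan~\cite{blelloch}.

As in~\cite{ST}, we first replace coordinates by their ranks, giving equal values equal ranks. From then on, a tuple consists of $O(1)$ integers of size $n^{O(1)}$ and $O(1)$ weights. Weights are only copied and combined by $\oplus$.

We speak of a constant number of \emph{tables}. They are kept in one list, each tuple being tagged with the name of its table.

\subsection{Macros}

We use two standard macros, each made of $O(1)$ primitives.

\begin{definition}[Group]
Given a table with keys, $\group$ numbers the tuples of each key and attaches to them the size of their group. It also produces one tuple per key, with the aggregate of a chosen field under $+$, $\min$, $\max$ or $\oplus$.
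\end{definition}

A sort and segmented scans give the numbers and the running aggregates. Sorting each group by decreasing number and scanning with $\max$ gives its size. The tuple whose number equals the size holds the total.

\begin{definition}[Join]
Given two tables with keys, $\join$ produces all pairs of tuples, one from each table, which have equal keys.
\end{definition}

By grouping, each tuple learns its number and the counts $a,a'$ of its key in the two tables. A flat map copies the $i$-th tuple of the first table with labels $(i,1),\ldots,(i,a')$, and the $j$-th tuple of the second with labels $(1,j),\ldots,(a,j)$. Missing fields are filled with neutral elements, and we group by key and label. The lists used have length linear in the size of the input and output.

\section{Checking dominance on words}

Our recursion needs a slightly more general problem. Write $[R]=\{0,\ldots,R-1\}$. Words of equal length are compared lexicographically.

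\begin{definition}[Instance]
An \emph{instance of height $h$} is a collection of \emph{elements}, each of which is a weighted data point or a query. An element has $m$ coordinates, which are words of length $h$ over the integers. Each query $q$ has a \emph{mask} $M_q\subseteq[h]^m$.

For $d<q$, let $\lcp(d,q)\in[h]^m$ list the lengths of the longest common prefixes of $d_i$ and $q_i$. The query $q$ \emph{matches} $d$ if $d<q$ and $\lcp(d,q)\in M_q$. Its \emph{answer} is the aggregate of the weights it matches.
\end{definition}

An instance is \emph{plain} if $h=1$ and every mask is $\{(0,\ldots,0)\}$. This is the original problem. Masks will ensure that no pair is counted in two subproblems.

The first lemma changes the alphabet. Ordinary rank reduction would lose the information needed to apply the masks, so we recode one letter at a time.

\begin{lemma}\label{recode}
Consider an instance of height $h$ with $N$ elements, and integers $R\geq2$ and $h'\geq2h+\log_RN$. Its words and masks can be replaced to give an instance of height $h'$ over the alphabet $[R]$, so that order and equality are preserved on each axis and every query matches the same data points.
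\end{lemma}

\begin{proof}
Fix a coordinate and a word $u$ of length less than $h$. Suppose that in this coordinate $W$ elements begin with $u$, that $W_a>0$ begin with $ua$, and that $B_a$ begin with $u$ followed by a letter smaller than $a$. Put
\[
l=\lceil\log_R(2W/W_a)\rceil,\qquad z=\lceil R^lB_a/W\rceil.
\]
The \emph{codeword} of $a$ after $u$ is $z$ written with $l$ digits in base $R$. Since $2R^{-l}\leq W_a/W$, we have
\[
\bigl[zR^{-l},(z+1)R^{-l}\bigr)\subseteq\bigl[B_a/W,(B_a+W_a)/W\bigr).
\]
For fixed $u$, the intervals on the right are disjoint and increase with $a$. Hence no codeword after $u$ is a prefix of another, and they are ordered as the letters are.

Replace every letter by its codeword after the preceding prefix. We have $l\leq2+\log_R(W/W_a)$, and the logarithms telescope along a word. The new length is therefore at most $2h+\log_RN$. Pad with zeros to length $h'$.

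Equal words remain equal. If two old words have a longest common prefix of length $s<h$, then their first $s$ codewords agree, and the new words first differ inside the next codeword, in the same direction as before.

For a query $q$, let $\pi_i(r)$ be the number of complete codewords among the first $r$ letters of its new $i$-th word. We have just seen that, for $d<q$, the maps $\pi_i$ send the new $\lcp(d,q)$ to the old one. So we take the new mask to be
\[
\{\lambda\in[h']^m:(\pi_1(\lambda_1),\ldots,\pi_m(\lambda_m))\in M_q\}.\qedhere
\]
\end{proof}

Now consider an instance of height $h$ over $[R]$. A \emph{node} is a tuple $v=(v_1,\ldots,v_m)$ of words shorter than $h$. Its \emph{shape} is the vector of their lengths. An element $x$ is a \emph{member} of $v$ if each $v_i$ is a prefix of $x_i$. We only consider nodes which have members. An element $x$ is a member of exactly one node $x|\lambda$ of each shape $\lambda\in[h]^m$.

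For a member $x$ of $v$, let $x/v\in[R]^m$ be the tuple of letters which follow the prefixes $v_i$ in $x$. For a set $X$ of elements, $X/v$ is the set of these tuples over the members of $v$ in $X$.

\begin{definition}[Quotient]
The \emph{quotient at $v$} is the plain instance with data $D/v$ and queries $Q/v$. The weight of $a\in D/v$ is the aggregate of $w(d)$ over the data members $d$ with $d/v=a$.
\end{definition}

A quotient has at most $R^m$ data points, all distinct, and at most $R^m$ queries, all distinct.

\begin{lemma}\label{quotient}
Let $v=q|\lambda$. The answer to $q/v$ in the quotient at $v$ is the aggregate of $w(d)$ over all $d<q$ with $\lcp(d,q)=\lambda$.
\end{lemma}

\begin{proof}
The conditions $d<q$ and $\lcp(d,q)=\lambda$ hold together exactly when $d$ is a member of $v$ and $d/v<q/v$.
\end{proof}

For $R=2$ this is the dominance test of~\cite{ST}.

\section{Covering nodes by containers}

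In this section we fix an instance of height $h$ over $[R]$ with $N$ elements, and integers $1\leq k<m$ and $t\geq2$. We put $S=R^{3mt}$.

A \emph{column} consists of a set $I$ of $k$ coordinates and a tuple $u=(u_i)_{i\in I}$ of words shorter than $h$. Its members are the elements $x$ such that $u_i$ is a prefix of $x_i$ for all $i\in I$. Again we only consider columns which have members. A column is \emph{light} if it has at most $S$ members, and \emph{heavy} otherwise. If all the $u_i$ are nonempty, the \emph{parent} of $u$ is obtained by deleting the last letter of each of them.

\begin{definition}[Container]
A \emph{container} is a light column which has no parent or has a heavy parent. A container $(u_i)_{i\in I}$ \emph{covers} a node $v$ if $u_i$ is a prefix of $v_i$ for all $i\in I$. The \emph{owner} of a covered node is the first container which covers it, in some fixed order of the containers. A node covered by no container is \emph{free}.
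\end{definition}

\begin{lemma}\label{overlap}
Every element is a member of at most $m2^mh^{k-1}$ containers. If $v$ is free, then the column $(v_i)_{i\in I}$ is heavy for every set $I$ of $k$ coordinates.
\end{lemma}

\begin{proof}
Fix an element and a set $I$. The columns on $I$ which contain the element correspond to the length vectors in $[h]^k$. The parent relation splits them into chains, each starting at a vector with a zero entry. There are at most $kh^{k-1}$ such vectors.

Along a chain the sets of members decrease, so its only container is its first light column, if it has one. Summing over $I$ gives the first claim. If $(v_i)_{i\in I}$ is light, the first light column of its chain covers $v$, which gives the second.
\end{proof}

The \emph{instance of a container} $u$ consists of its members, with all $m$ words and the weights unchanged. The mask of a query $q$ in it is
\[
M_q^u=\{\lambda\in M_q: u\text{ is the owner of }q|\lambda\}.
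\]

\begin{lemma}\label{split}
The answer to $q$ is the aggregate of its answers in the instances of its containers, together with the answers to $q/v$ in the quotients at the free nodes $v=q|\lambda$ with $\lambda\in M_q$.
\end{lemma}

\begin{proof}
The mask $M_q$ is partitioned into the sets $M_q^u$ and the shapes $\lambda\in M_q$ for which $q|\lambda$ is free. Lemma~\ref{quotient} accounts for the latter. If $d<q$ and $\lcp(d,q)=\lambda\in M_q^u$, then $d$ and $q$ are members of $q|\lambda$, and therefore of $u$. Thus the instance of $u$ accounts for exactly the data points $d<q$ with $\lcp(d,q)\in M_q^u$.
\end{proof}

So far we have not used thinness. It implies that at nearly all free nodes the dimension drops.

\begin{lemma}\label{few}
Let $X$ be the set of data points or the set of queries, and suppose it is $(k,t)$-thin. Then there are at most $h^mN/R^{2m}$ free nodes $v$ for which $X/v$ is not $(k-1,t)$-thin.
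\end{lemma}

\begin{proof}
For each such node $v$, choose a set $I$ of $k$ coordinates and a grid in $[R]^I$ witnessing that $X/v$ $t$-fills $I$. Record the shape of $v$, the set $I$, the column $u=(v_i)_{i\in I}$ and the grid.

There are $h^m$ shapes, at most $2^m$ sets $I$ and at most $R^{mt}$ grids. By Lemma~\ref{overlap} the column $u$ is heavy. Columns with the same $I$ and the same lengths have disjoint sets of members, so there are at most $N/S$ choices for $u$.

We claim that at most $t^m$ nodes share a record. Such nodes agree on $I$. If there were more than $t^m$ of them, then for some $j\notin I$ we could choose $t$ of them, $v^1,\ldots,v^t$, with $v^1_j<\dots<v^t_j$. These words have equal length. So we can partition axis $j$ into $t$ intervals, the $s$-th of which contains all words beginning with $v^s_j$. For $i\in I$, partition axis $i$ into $t$ intervals, the $s$-th of which contains all words beginning with $u_ia$ for a letter $a$ in the $s$-th interval of the recorded grid.

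The members of $v^s$ in $X$ lie in the $s$-th interval of axis $j$ and meet all $t^k$ cells on the axes in $I$. Hence $X$ $t$-fills $I\cup\{j\}$, contrary to the assumption. This proves the claim.

Since $2t\leq2^t\leq R^t$, the number of nodes in question is at most
\[
h^m(2t)^mR^{mt}\cdot\frac{N}{R^{3mt}}\leq\frac{h^mN}{R^{mt}}\leq\frac{h^mN}{R^{2m}}.\qedhere
\]
\end{proof}

\section{Algorithm}

We may assume $n\geq4$. Put
\[
J=\lceil5m^2/\varepsilon\rceil,\quad \delta=1/J^2,\quad b=\lceil\log^{1/J}n\rceil,\quad t=\lceil\log^\delta n\rceil,\quad R_j=2^{b^j}.
\]
Thus $R_0=2$, $R_{j+1}=R_j^b$ and $n\leq R_J\leq n^{2^J}$. As thinness is preserved by increasing $t$, it suffices to prove Theorem~\ref{main} for sets which are $(k,t)$-thin with this value of $t$.

\subsection{Instructions}

We describe a procedure $\solve(k,j)$, for $0\leq k<m$ and $0\leq j\leq J$. It receives an instance with $N\leq R_j^{3mtb}$ elements, and either returns all answers or \emph{fails}. It never tests thinness. Instead it tries the procedure of lower dimension on every quotient, and looks at where that fails.

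To \emph{evaluate directly} a plain instance means to form all its data--query pairs, keep those with $d<q$, and aggregate by query, with default value $e$. Calls with $k=0$ will be made only on quotients.

\begin{mdframed}
\begin{tabbing}
0~~~~\=If $k=0$: evaluate directly if there are at most $t^mN$ pairs,\\
\>fail otherwise, and in either case stop.
\end{tabbing}
\end{mdframed}

Next we pass to the alphabet of the current stage. Lemma~\ref{recode} applies because $\log_{R_j}N\leq3mtb$.

\begin{mdframed}
\begin{tabbing}
1~~~~\=Recode over $[R_j]$, replacing the height $h$ by $2h+3mtb$.\\
2\>If $j=0$: evaluate directly the quotients at all nodes, aggregate\\
\>their answers over $\lambda\in M_q$ for each query $q$, and stop.
\end{tabbing}
\end{mdframed}

From now on $h$ denotes the new height. In line 2 each quotient has at most $2^m$ data points, so at most $2^mh^mN$ pairs are formed.

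In the remaining case there are two recursive calls, each on a whole family of instances.

\begin{mdframed}
\begin{tabbing}
3~~~~\=Find the containers, owners and free nodes, with $S=R_j^{3mt}$.\\
4\>Run $\solve(k,j-1)$ on the instances of all containers.\\
5\>Run $\solve(k-1,j-1)$ on the quotients at all free nodes.
\end{tabbing}
\end{mdframed}

A container has at most $S$ elements, and a quotient has at most $2R_j^m\leq S$. Since $S=R_{j-1}^{3mtb}$, both calls meet the size requirement. Finally, the failures of line 5 are repaired, provided that this is cheap.

\begin{mdframed}
\begin{tabbing}
6~~~~\=Count the data--query pairs in the quotients on which line 5 failed.\\
7\>Fail if this count exceeds $h^mN$, or if line 4 failed on any container.\\
8\>Evaluate directly the quotients on which line 5 failed.\\
9\>Combine the answers as in Lemma~\ref{split}.
\end{tabbing}
\end{mdframed}

\begin{lemma}\label{correct}
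Whenever $\solve(k,j)$ returns answers, they are correct. It does not fail if the data points or the queries of its instance form a $(k,t)$-thin set.
\end{lemma}

\begin{proof}
The first claim follows by induction on $j$ from Lemmas~\ref{recode}, \ref{quotient} and~\ref{split}.

For the second, let $X$ be the thin side. If $k=0$, the instance is a quotient, so the points of $X$ are distinct. There are fewer than $t^m$ of them, and line 0 succeeds. If $k\geq1$ and $j=0$, the procedure cannot fail.

Let $k,j\geq1$, and assume the claim for $j-1$. Recoding and taking subsets preserve thinness, so line 4 succeeds on every container. Line 5 can fail at $v$ only if $X/v$ is not $(k-1,t)$-thin. By Lemma~\ref{few} there are at most $h^mN/R_j^{2m}$ such free nodes, and each quotient has at most $R_j^{2m}$ pairs. So the test in line 7 is passed.
\end{proof}

\subsection{Expressing the instructions by primitives}

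Run $\solve(k,J)$ on the input, regarded as a plain instance. There are at most $J+1$ recodings along any branch of the recursion, and each doubles $h+3mtb$. All heights are therefore at most
\[
H=2^{J+1}(3mtb+1)=O(\log^{1/J+1/J^2}n).
\]

A \emph{batch} is the family of all instances reached by the same sequence of choices between lines 4 and 5. There are fewer than $2^{J+1}$ batches. The instances of a batch have the same $k$, $j$ and height. We process them simultaneously, with an instance identifier in every key.

\begin{lemma}\label{implement}
Apart from the recursive calls, a batch with $T$ elements in total can be processed by $O(1)$ primitives on tables of size $O(H^{2m}T)$.
\end{lemma}

\begin{proof}
We store one tuple per element, one per letter of each word, and one per member of each mask. Each element also carries, for each coordinate, an integer which is ordered within its instance as the word is. In a plain instance this is the single letter. It remains valid after recoding, and is inherited by the instances of containers.

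\emph{Naming prefixes.} For each coordinate, sort and number the elements of an instance by this integer. Join the letters of each element with those of its predecessor, position by position. Grouping gives the length of their longest common prefix, which we set to $-1$ for the first element. For each $s\leq h$, a segmented scan counts the elements so far for which this length is less than $s$. Two elements get the same count exactly when their prefixes of length $s$ agree. So the count, together with $s$, names the prefix. This uses $O(H)$ tuples per element, and we do it both before and after recoding.

\emph{Line 1.} Grouping by prefix names gives $W$ and $W_a$, and a segmented scan gives $B_a$. A map computes $l$ and $z$. No instance has more than $n$ elements, so $z<R_j^l\leq2R_jn=n^{O(1)}$. A segmented scan of the lengths gives the positions of the codewords. A flat map then writes out the new letters, the padding and the values of $\pi_i$. For the new masks, list all $\lambda\in[h]^m$ for each query, and join with the tables of the $\pi_i$ and of the old masks.

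\emph{Line 3.} Joins of prefix names list the $O(H^m)$ nodes and columns of each element. Grouping counts the members of each column, and a join with the parents identifies the containers. For each element, pair each of its nodes with each of its containers, which gives $O(H^{2m})$ tuples. Within such a pair, covering is a comparison of lengths. Every container which covers a node contains all members of that node, so none is missed. Taking the container with the least name gives the owner.

\emph{Lines 2, 4 and 5.} The words and masks of the instances of containers are obtained by joins with the tables of members and owners. The quotients are obtained by grouping the pairs $(x,v)$ by $v$, by $x/v$, and by whether $x$ is a query. Their weights are aggregated in the same step.

\emph{Evaluation, tests and answers.} Numbers of pairs are computed from the numbers of data points and queries, before any pair is formed. Counts and failure flags reach the parent instance by grouping, and failed instances are filtered out. Direct evaluation is a $\join$, a filter and a $\group$. It forms at most $t^mT$ pairs in line 0, at most $2^mH^mT$ in line 2 and at most $H^mT$ in line 8. Answers return to the queries of the parent by joins and a $\group$.
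\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Consider $\solve(k,J)$, where $1\leq k<m$, on any input. By Lemma~\ref{overlap}, a step through line 4 multiplies the number of elements in a batch by at most $m2^mH^{k-1}$. A step through line 5 multiplies it by at most $H^m$. A branch has at most $J$ steps of the first kind and at most $k$ of the second.

By Lemma~\ref{implement}, the whole run takes $O(1)$ primitives on lists of length
\[
O\bigl(nH^{(k-1)J+km+2m}\bigr).
\]
Since $km+2m\leq2m^2$, the exponent of $\log n$ here is at most
\[
\bigl((k-1)J+2m^2\bigr)\Bigl(\frac1J+\frac1{J^2}\Bigr)\leq k-1+\frac{5m^2}{J}\leq k-1+\varepsilon.
\]
This bound holds whether or not the run fails.

The program tries $\solve(1,J),\ldots,\solve(m-1,J)$ in turn, and then the algorithm of~\cite[Theorem~1]{ST}, which always succeeds on lists of length $O(n\log^{m-1}n)$. No branching is needed: once an attempt succeeds, the input of the later ones is filtered down to the empty table. By Lemma~\ref{correct} the answers are correct. If $D$ or $Q$ is $(k,t)$-thin, then one of the first $k$ attempts succeeds, which gives the required bound.
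\end{proof}

\section{Surfaces and forbidden patterns}

To obtain Corollary~\ref{cor} we need the familiar fact that a hypersurface meets few cells of a grid.

\begin{lemma}\label{surface}
If a nonzero polynomial of degree at most $\Delta$ vanishes on a finite set $X\subseteq\RR^{k+1}$, and $X$ $t$-fills all $k+1$ coordinates, then $t\leq(k+1)(4\Delta)^{k+1}$.
\end{lemma}

\begin{proof}
Let $Z$ be the zero set of the polynomial. As $X$ is finite, each cut of the grid can be placed anywhere in an open interval. So we may assume that no vertex of the grid lies in $Z$.

For each closed cell, choose a face $F$ of least dimension which meets $Z$, possibly the cell itself. It is not a vertex, so its affine hull $E$ is one of at most $(k+1)t^k$ flats. The set $Z\cap F$ is closed and lies in the relative interior of $F$. It therefore contains a connected component of $Z\cap E$. The flat and this component determine $F$.

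By Milnor's bound~\cite{milnor}, a real algebraic set in at most $k+1$ variables, defined in degree at most $\Delta$, has at most $\Delta(2\Delta-1)^k\leq(2\Delta)^{k+1}$ components. A face belongs to at most $2^{k+1}$ cells. Hence $t^{k+1}\leq(k+1)t^k(4\Delta)^{k+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) We may assume $k<m$. The projection of the semialgebraic set to any $k+1$ coordinates has dimension at most $k$, so it lies in the zero set of a nonzero polynomial~\cite[Section~2.8]{BCR}. By Lemma~\ref{surface}, $D$ is $(k,t)$-thin for a constant $t$.

(b) Let the pattern have at most $t$ points, where $t\geq2$. Suppose that $D$ $t$-fills all $m$ coordinates. The rank vectors of the points of the pattern index cells of the grid, and taking one point of $D$ from each of these cells gives a copy of the pattern. So $D$ is $(m-1,t)$-thin.

In both cases $t\leq\log^\delta n$ for all large $n$, and Theorem~\ref{main} applies.
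\end{proof}

\section{Relation to box queries and complexity}

We use the following theorem of Chazelle~\cite{chazelle}. For every fixed $k$ there are sets of $n$ points and $n$ axis-parallel boxes in $\RR^k$ which require $\Omega(n(\log n/\log\log n)^{k-1})$ additions in the semigroup model. On a finite point set we may take all boxes to be open.

\begin{proof}[Proof of Theorem~\ref{tight}]
A point $x$ lies in the box $\prod_i(\alpha_i,\beta_i)$ exactly when $(x,-x)<(\beta,-\alpha)$. If $D$ is $(k,t)$-thin, so is its image in $\RR^{2m}$ under $x\mapsto(x,-x)$. Indeed, a set of coordinates containing both $x_i$ and $-x_i$ cannot be filled, as no point exceeds another in both. Filling any other set of coordinates amounts to $D$ filling a set of the same size.

So Theorem~\ref{main} applies in $\RR^{2m}$. Its program never inspects a weight, and each primitive, executed sequentially, makes a number of additions linear in the length of its lists. For fixed points and queries it thus unrolls into a straight-line program with $O(n\log^{k-1+\varepsilon}n)$ additions.

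For the lower bound, take Chazelle's instance in $\RR^k$ and rank its points on each axis, breaking ties arbitrarily. As $\mathcal C$ has dimension $k$, some member $n$-fills a set $I$ of $k$ coordinates. From that member, pick one point in each of the $n$ cells indexed by the rank vectors. The chosen set belongs to $\mathcal C$. Each original box selects a run of consecutive ranks on each axis. It can therefore be reproduced by a box in $\RR^m$ which excludes no point on the axes outside $I$. The two instances ask for the same sums.

Finally, let $2k\leq m$. Map Chazelle's points to $(x,-x,0,\ldots,0)\in\RR^m$ and his boxes to the dominance queries $(\beta,-\alpha,1,\ldots,1)$. Any $k+1$ coordinates include a constant one or a pair $x_i,-x_i$. So the data are $(k,2)$-thin.
\end{proof}

The unrolling argument also turns these into lower bounds on list length. They hold for every program of $O(1)$ primitives which only copies weights and adds them a constant number of times per tuple.

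For dominance queries with $k>m/2$ we do not prove a matching lower bound. However, the embedding above also reproduces every dominance instance in $\RR^k$ within any subset-closed class of dimension $k$. An exponent below $k-1$ in the semigroup model for one such class would give the same exponent for the unrestricted problem in $\RR^k$.

It remains to justify the sequential time stated in the introduction. We assume that comparing input coordinates and applying $\oplus$ take constant time. The initial ranking takes time $O(n\log n)$. All later keys consist of $O(1)$ integers of size $n^{O(1)}$, so radix sort takes time linear in $n$ plus the length of the list. The maps take constant time per input or output tuple, except for the computation of codewords. That takes $O(H^2)$ per element and is absorbed in the bound of Lemma~\ref{implement}. The total is $O(n\log n+n\log^{k-1+\varepsilon}n)$.

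\section{Summary and future research}

Up to a factor $\log^\varepsilon n$, the data expansion needed for aggregation over dominated points is bounded in terms of the number of coordinates in which the data fill a large grid. One fixed sequence of sorts, scans, zips and flat maps attains this bound, without subtraction and without a description of the data. For box queries in the semigroup model, the resulting exponent is optimal on every subset-closed class of positive dimension.

The constants in our construction are large, and we do not propose it as a practical method. The main open question is whether the factor $\log^\varepsilon n$ can be replaced by a power of $\log\log n$ while the number of primitives stays constant. Our containers are chosen with knowledge of the queries, so it would also be interesting to find a version for queries which arrive on-line.

\end{document}
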